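# Drawing Error Surfaces with Graphs: A Sharp Condition for Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions can occur as the error surface of one fixed recursive neural network when only the training graphs are allowed to change. For tanh networks with at least two pointers and sufficiently rich labels, we determine exactly which generic weight vectors have a neighborhood on which the state of a graph can be an arbitrary smooth function of all the weights. There are only two obstructions: gradients may vanish on every graph, or the signs of the weights may make the network monotone. When both are absent, as under common random initializations, $n+1$ graphs give a network with $n$ hidden units a prescribed error surface, to any accuracy and with any number of derivatives. This holds even if a single label distinguishes the two classes. The same construction gives exponentially many local minima, and shows that loading a network with five weights on a constant number of graphs is NP-hard.

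## 1 Introduction

Recursive neural networks classify labeled acyclic graphs by applying the same weights at every node. Gori, Frasconi and Sperduti [10] argued that such structured representations make learning easier than flat ones. Their evidence was a list of conditions under which the error surface should have no suboptimal local minima (see also [8, 11]).

We ask the opposite question: *once the network and the number of examples are fixed, which shapes can the error surface take?* For a feedforward network these surfaces form a family with finitely many parameters. A graph, however, can be arbitrarily large, and it determines how the weights are combined with one another. It can be viewed as a program whose input is the weight vector. We give a necessary and sufficient condition for these programs to compute every smooth function locally.

The closest earlier result is due to Czarnecki et al. [7], who find every pattern in some low-dimensional section of the error surface of a large feedforward network. Their network grows with the pattern and the accuracy, and all weights outside the section are frozen. Here the network is fixed, the pattern fills an open set of weights, and the output weights are optimized. Auer et al. [2] construct about $(L/d)^d$ local minima from $L$ examples and $d$ weights. We obtain exponentially many with both numbers fixed. The hardness results for a sigmoidal neuron [17] and for fixed input dimension [9] let the number of weights grow, and fixed recursive architectures with threshold units can be loaded in polynomial time [13].

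In control theory, steering a continuum of systems with one input is called ensemble control. It is impossible for analytic linear systems with two or more parameters [6], while positive results for continuous-time nonlinear systems rest on Lie brackets [1]. Our proof instead develops the covering argument behind Berger's parablenders [3, 4]. These prescribe finitely many derivatives at one parameter value. Branching lets us prescribe a whole function on a fixed neighborhood.¹

¹ All proofs are in the Appendix.

## 2 Recursive networks and their error surfaces

We use the model of [10]. The input is a finite positional acyclic graph $G$ with a supersource. Every node $v$ has $o\ge2$ pointers, which may be empty or share children, and a label $u_v\in\mathcal U\subset\mathbb R^m$. We assume that $\mathcal U$ spans $\mathbb R^m$ and that some linear functional equals $1$ on $\mathcal U$. This covers one-hot labels and real labels with a constant component. The state of $v$ is

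$$x_v=\sigma\Big(\sum_{k=1}^o A_kx_{v.k}+Bu_v\Big)\in\mathbb R^n,\qquad \sigma=\tanh, \tag{1}$$

where $v.k$ is the $k$-th child and a missing child contributes $0$. The argument of $\sigma$ is the *net input* of $v$, and $Bu_v$ is its *offset*. We write $A=(A_1,\dots,A_o)$ and $\theta=(A,B)\in\mathbb R^W$. The state of the supersource is $x_G(\theta)$.

For graphs $G_l$ with targets $d_l=\pm1$ and output weights $C\in\mathbb R^n$, put

$$E(\theta,C)=\sum_l\big(\sigma(C'x_{G_l}(\theta))-d_l\big)^2,\qquad E^*(\theta)=\inf_C E(\theta,C). \tag{2}$$

We use the maximum norm $|\cdot|$ and the induced matrix norm $\|\cdot\|$.

## 3 The surface drawing task

Suppose that we are given a function of the weights and must find a graph whose state reproduces it.

**Definition 3.1** *A weight vector $\theta_0$ is* universal *if there are a closed ball $K$ centered at $\theta_0$ and a cube $Q\subset\mathbb R^n$, both with nonempty interior, with the following property. For every smooth $F:K\to Q$, every integer $\nu\ge0$ and every $\varepsilon>0$, some graph $G$ satisfies $\|x_G-F\|_{\mathcal C^\nu(K)}<\varepsilon$.*

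The sets $K$ and $Q$ do not depend on $F$, $\nu$ or $\varepsilon$. The difficulty is that no weight is reserved for the computation. The weights that carry it out are the same ones that vary over $K$.

## 4 Conditions for arbitrary error surfaces

### 4.1 Conditions related to the pointer matrices

We first measure how much gradient can reach depth $t$. Attach to each word $\omega$ over $\{1,\dots,o\}$ a diagonal matrix $D_\omega$ with entries in $[0,1]$. For $\omega=k_1\dots k_t$, let

$$J_\omega=A_{k_1}D_{k_1}A_{k_2}D_{k_1k_2}\cdots D_{k_1\dots k_{t-1}}A_{k_t}.$$

**Definition 4.1** *Let $\gamma_t=\max_D\sum_{|\omega|=t}\|J_\omega\|$. The* gain *of $A$ is $\rho(A)=\lim_t\gamma_t^{1/t}$.*

The limit exists because $\gamma_{s+t}\le\gamma_s\gamma_t$. The gain is a variant of the 1-norm joint spectral radius [14]. Taking $D_\omega=I$ and using $\|J\|\ge|\det J|^{1/n}$ for the lower bound, we have

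$$\sum_k|\det A_k|^{1/n}\le\rho(A)\le\sum_k\|A_k\|. \tag{3}$$

**Definition 4.2** *$A$ is* regular *if every $A_k$ is invertible and has no zero entry. It is* cooperative *if there are signs $s_i=\pm1$ with $s_i(A_k)_{ij}s_j>0$ for all $i,j,k$.*

Almost every $A$ is regular.

**Theorem 4.1 (characterization)** *Let $A$ be regular and let $\{Bu:u\in\mathcal U\}$ be dense in $\mathbb R^n$. Then $(A,B)$ is universal if and only if $\rho(A)>1$ and $A$ is not cooperative. Otherwise even uniform approximation ($\nu=0$) fails.*

**Example 4.1** For one neuron with nonzero pointer weights $a_1,\dots,a_o$, the condition is that $\sum_k|a_k|>1$ and some $a_k$ is negative.

**Example 4.2** Let the labels have at least $n$ free real components and let $B$ be Gaussian, so that the density condition holds almost surely. If $n\ge2$ and the $A_k$ are uniformly random orthogonal matrices, then $\rho\ge o$ by (3). They are not cooperative, since positive rows cannot be orthogonal. The initial weights are therefore almost surely universal.

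If the entries of the $A_k$ are instead independent $N(0,1/n)$, the lower bound in (3) tends in probability to $o/\sqrt e>1.2$. The initial weights are then universal with probability tending to one as $n\to\infty$.

### 4.2 Conditions related to the alphabet

Finitely many labels suffice. Call the labels *$(R,\delta)$-rich* if every point of $[-R,R]^n$ is within $\delta$ of some offset $Bu$.

**Theorem 4.2 (finite alphabets)** *Let $A$ be regular and not cooperative, with $\rho(A)>1$. There are $R,\delta>0$, depending only on $A$, such that $\theta_0=(A,B)$ is universal whenever the labels are $(R,\delta)$-rich. One can take a fixed cube $Q$ centered at $0$ and any sufficiently small $K$.*

For one-hot labels the offsets are the columns of $B$. All these columns are among the variables of $F$.

**Corollary 4.1** *Under these hypotheses, let $g:K\to(1,7/4)$ be smooth. For all $\nu$ and $\varepsilon$, and all targets $d_0,\dots,d_n$, there are graphs $G_0,\dots,G_n$ with*

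$$\|E^*-g\|_{\mathcal C^\nu(K)}<\varepsilon.$$

*For each $\theta\in K$, the minimum over $C$ is attained at a unique, nondegenerate point.*

In particular, every nondegenerate stationary point of $g$ inside $K$ can be reproduced as a stationary point of $E$ with the same index.

Now take one-hot labels with a distinguished letter $\star$, and suppose that the other letters are already $(R,\delta)$-rich. Call a training set *discriminant* if its positive graphs are exactly those containing $\star$. Every discriminant set has $\inf E=0$.

**Corollary 4.2** *In this setting, the training set of Corollary 4.1 can be chosen discriminant, with one positive and $n$ negative graphs.*

**Example 4.3** If $g$ has a strict interior minimum, we obtain a discriminant problem with a suboptimal local minimum. Corollary 4.1 of [10] states that such problems are unimodal. That statement therefore needs further hypotheses, at least for the model (1)–(2). The flat version of the same problem is linearly separable: serialize the graphs with one-hot symbols and count the occurrences of $\star$. This is the favorable case for feedforward networks [12].

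### 4.3 Graph size and time complexity

Complicated surfaces already arise from small graphs.

**Theorem 4.3** *In the setting of Corollary 4.2 there is a constant $c$ with the following property. For every $t\ge1$, some discriminant set of $n+1$ graphs, with at most $ct$ nodes in all, has $2^t$ local minima with error in $(1,5/4)$. Every path from one of them to another, or to a point of error at most $1$, passes through error greater than $3/2$.*

The *power pointer* of [8, 10] counts the distinct substructures of a training set, so it is at most the number of nodes. For a fixed network and a fixed number of examples, the number of local minima can thus be exponential in the power pointer.

The last result places no restriction on the weights.

**Theorem 4.4** *Consider the network with five weights*

$$x_v=\sigma(a_1x_{v.1}+a_2x_{v.2}+bu_v+b_0),\qquad y=\sigma(Cx_G).$$

*There are a finite set of rational labels and a fixed finite list of examples such that, given one more positive graph over these labels, it is NP-hard to distinguish $\inf E=0$ from $\inf E\ge1$.*

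## 5 Conclusions

With rich labels and generic weights, vanishing gradients and monotonicity are the only obstacles to drawing an arbitrary error surface. When both are absent, neither a small training set nor a discriminant label restricts the local shape of the surface. Guarantees of efficient learning in this regime must use further properties of the graphs or the architecture.

These are worst-case results. We have not estimated the size of $K$ or $Q$, and a rich alphabet may be very large. Sequences ($o=1$) and labels whose offsets fill only a proper affine subspace are not covered.

## Appendix: Proofs

### A.1 Necessity in Theorem 4.1

Suppose $\rho(A)<1$. Then $\gamma_t<1$ for some $t$. By continuity and submultiplicativity, $\sum_t\gamma_t$ is bounded on a neighborhood of $A$. Unfolding $G$ into a tree and applying the chain rule bounds the derivative of $x_G$ in a direction $\dot A$ by

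$$\Big(1+\sum_{t\ge1}\gamma_t\Big)\sum_k\|\dot A_k\|.$$

All the $x_G$ thus share a local Lipschitz constant in $A$, which excludes uniform approximation of steeper functions. If $\rho(A)=1$, the same argument applies at an interior point $(\lambda A,B)$ of $K$ with $\lambda<1$, since $\rho(\lambda A)=\lambda\rho(A)$.

Suppose $A$ is cooperative, with sign vector $s$. By our assumption on $\mathcal U$, we can move $B$ along a line so that every offset changes by $\lambda s$. By induction from the leaves, each $s_i(x_v)_i$ is nondecreasing in $\lambda$. Uniform limits inherit this property. ∎

Sufficiency follows from Theorem 4.2, which we prove in A.2 and A.3. Fix $A$ as in that theorem.

### A.2 Computation at fixed weights

A *template* is a graph in which some leaves are replaced by variables $x_1,\dots,x_q\in\mathbb C^n$. It computes a function of $(\theta,x)$. A holomorphic map on an open set is *attainable* if, on every compact subset, it is a uniform limit of templates whose nodes meet no pole of $\sigma$ there. Attainable maps are closed under composition and locally uniform limits.

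We use two variants. A map of $x$ alone is *attainable at $\theta_0$* if the definition holds with $\theta=\theta_0$ fixed. It is *freely attainable* if $A$ is fixed and every node may have an arbitrary real offset.

A *mixer* for real matrices $M,M'$ is a map $\varphi_{M,M'}(x,x')=Mx+M'x'+O(|(x,x')|^2)$ that is attainable near the origin and extends to a bounded real-analytic map on $\mathbb R^{2n}$.

**Lemma A.1** *Freely attainable mixers exist for all $M,M'$.*

*Proof.* Allow offset coordinates equal to $+\infty$, with $\sigma(+\infty)=1$. The resulting maps are bounded and real-analytic, and they are freely attainable near real points.

Let $\mathcal J\subset\mathbb R^{n\times2n}$ be the set of Jacobians at $(x,x')=0$ of the net input of a template's supersource. Choosing its offset to make this net input zero gives a mixer with that Jacobian. So we must show that $\mathcal J$ contains every matrix.

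It contains $0$, $[A_1,0]$ and $[0,A_1]$. By adjusting the offsets of the children, we see that

$$M_1,\dots,M_o\in\mathcal J\ \Longrightarrow\ \sum_kA_kD_kM_k\in\mathcal J \tag{4}$$

for all diagonal $D_k$ with entries in $[0,1]$.

Let $\mathcal R_i$ be the set of $i$-th rows of members of $\mathcal J$, and let $\Gamma_{ij}=\{\lambda:\lambda\mathcal R_j\subset\mathcal R_i\}$. Then $\Gamma_{ij}\Gamma_{jl}\subset\Gamma_{il}$. By (4), $\Gamma_{ij}$ contains $d(A_k)_{ij}$ for $0\le d\le1$.

Some cyclic product $(A_{k_1})_{i_0i_1}\cdots(A_{k_p})_{i_{p-1}i_0}$ is negative. Otherwise the signs $s_i=\operatorname{sign}(A_1)_{i1}$ would make $A$ cooperative. Hence all the $\Gamma_{ij}$ contain a common interval $[-c,c]$ with $c>0$.

Given $v\in\mathcal R_j$ and numbers $\lambda_\omega\in[-c,c]$ for $|\omega|=t$, choose $M_\omega\in\mathcal J$ with $j$-th row $\lambda_\omega v$. Applying (4) through $t$ levels gives $\sum_\omega J_\omega e_je_j'M_\omega\in\mathcal J$. Therefore

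$$\sum_\omega(J_\omega)_{ij}\lambda_\omega\in\Gamma_{ij}.$$

Since $\gamma_t\to\infty$, one $\Gamma_{ij}$ equals $\mathbb R$, and then all do. The $\mathcal R_i$ are thus a single set, closed under scalar multiplication. Using two pointers in (4) shows that it is closed under addition. It contains the rows of $[A_1,0]$ and $[0,A_1]$, so it is $\mathbb R^{2n}$.

Consequently $M\in\mathcal J$ implies $A_2M+A_1e_iv\in\mathcal J$ for every $i$ and every row $v$. Iterating gives all matrices $\sum_{j=0}^{n-1}A_2^jA_1e_{i_j}v_j$. Since each $A_2^jA_1$ is invertible, the indices can be chosen successively so that the vectors $A_2^jA_1e_{i_j}$ form a basis. ∎

We need the Poincaré–Koenigs linearization with parameters. Let $h_\theta(x)$ be holomorphic near $(\theta_0,0)$ and real for real arguments, with $h_{\theta_0}(x)=2x+O(|x|^2)$. Let $x^*_\theta$ be its nearby fixed point and $\Lambda_\theta$ its Jacobian there. For $\theta$ near $\theta_0$ and $|t|<r_0$, there is an invertible change of coordinates $P_\theta(t)$, holomorphic in $(\theta,t)$ and real for real arguments, with

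$$P_\theta(0)=x_\theta^*,\qquad DP_\theta(0)=I,\qquad h_\theta\big(P_\theta(\Lambda_\theta^{-1}t)\big)=P_\theta(t). \tag{5}$$

Indeed, $P_\theta^{-1}(x)=\lim_N\Lambda_\theta^N(h_\theta^{-N}(x)-x_\theta^*)$. Successive differences decay geometrically, because $\|\Lambda_\theta\|\,\|\Lambda_\theta^{-1}\|^2$ is close to $1/2$. We always shrink the domains so that $\|\Lambda_\theta^{-1}\|\le2/3$ and $h$ is attainable on the range of $P$.

**Lemma A.2** *Suppose that, either freely or at $\theta_0$, all mixers exist and all small real constants are attainable. Then there is $r>0$ such that every real polynomial map $p:(\mathbb C^n)^q\to\mathbb C^n$ is attainable, in the same sense, on $\{|x|<r,\ |p(x)|<r\}$.*

*Proof.* Put $h(x)=\varphi_{2I,0}(x,x)$ and $g(x)=\varphi_{I/2,0}(x,x)$. Linearizing $h$ and $g^{-1}$ gives maps $P$ and $S$, tangent to the identity at $0$, such that near $0$

$$h^N(2^{-N}t)\to P(t),\qquad 2^Ng^N(x)\to S(x).$$

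The map $\psi=S\circ P$ is not affine. Otherwise it would be the identity, giving $h(g(x))=x$ near $0$. By analyticity this would hold on $\mathbb R^n$, although $h$ is bounded.

Fix a small polydisc $U=\{|x|<r_1\}$, with $r_1$ independent of $q$. Let $\mathcal V$ consist of the bounded holomorphic $f:U\to\mathbb C^n$ with this property: for every compact subset, every $\varepsilon>0$ and all large $N$, some template $T$ satisfies $|2^NT-f|<\varepsilon$ on that subset.

The set $\mathcal V$ contains the real constants and the maps $S(x_j)$. It contains every bounded locally uniform limit of its members. Mixers show that it is closed under $(f,f')\mapsto Mf+M'f'$. Hence $\mathcal V=\mathcal A^n$ for a real vector space $\mathcal A$ of scalar functions.

For $f\in\mathcal V$, applying $h^N$ to $T$ shows that

$$P\circ f\ \text{ is attainable on }\{x\in U:|f(x)|<r_0\}. \tag{6}$$

If $\sup|f|$ is small, applying $g^N$ to this map gives $\psi\circ f\in\mathcal V$.

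We now use second differences to obtain squares, as in [15]. Choose a small real $c$, a real $v$ and an index $i$ with $\partial_v^2\psi_i(c)\ne0$. For $\alpha\in\mathcal A$,

$$\varepsilon^{-2}\big[\psi_i(c+\varepsilon\alpha v)+\psi_i(c-\varepsilon\alpha v)-2\psi_i(c)\big]\to\alpha^2\,\partial_v^2\psi_i(c).$$

So $\mathcal A$ is an algebra. Expanding $S^{-1}$ in its Taylor series shows that $\mathcal A$ contains the coordinates, and hence all real polynomials. Finally, apply (6) to the Taylor polynomials of $P^{-1}$ composed with $p$, and pass to the limit. ∎

A *signal* is a map of $\theta$ alone that is attainable on some complex neighborhood of $\theta_0$.

**Lemma A.3** *There are $R,\delta$ and a cube $Y=[-a,a]^n$, depending only on $A$, such that $(R,\delta)$-richness implies the following.*

1. *For each $y\in Y$ there is a signal $s_y$ with $s_y(\theta_0)=y$. These signals are uniformly bounded on a common neighborhood of $\theta_0$.*
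2. *For all $M,M'$, some map $\varphi_{M,M'}(\theta,x,x')$ is attainable near $(\theta_0,0,0)$ and is a mixer for $M,M'$ at $\theta_0$.*

*We may also require $R>\|A_1\|+1$, $\delta<\min(a,1)$, and $\{|z|\le\delta\}\subset A_2Y^\circ$, where $Y^\circ$ is the interior of $Y$.*

*Proof.* Take $r$ from Lemma A.2 for free offsets, and put $a=r/4$. Choose free templates $\Phi_c$ and $\Psi$ that closely approximate

$$c+x/2\qquad\text{and}\qquad y_0+(4/a)(Zx+Z'x').$$

Here $c$ ranges over a finite $(a/8)$-net of $Y$. For $\Psi$, the vectors $x,x'$ are near $0$, and $y_0$ and the columns of $Z,Z'$ are further inputs of norm less than $2a$. By Cauchy's estimates we can arrange, with strict inequalities, that:

- on $|x|\le3a$, the map $\Phi_c$ is within $a/8$ of $c+x/2$ and has Lipschitz constant below $3/4$;
- on $Y^{2n+1}$, the map $(y_0,Z,Z')\mapsto(\Psi,\frac a4\partial_x\Psi,\frac a4\partial_{x'}\Psi)|_{x=x'=0}$ is within $a/2$ of the identity.

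Only finitely many offsets occur. For large $R$ and small $\delta$, both properties survive their replacement by offsets $Bu$. The first also survives on a complex neighborhood of $\theta_0$.

Given $y\in Y$, choose $c$ within $a/8$ of $y$. At $\theta_0$, the map $y'\mapsto y'+2(y-\Phi_c(y'))$ sends $Y$ into itself. Brouwer's theorem gives $y'\in Y$ with $\Phi_c(y')=y$. Repeating this step produces $c_1,c_2,\dots$.

Apply $\Phi_{c_1}\circ\dots\circ\Phi_{c_N}$ to a leaf with $|Bu|\le\delta$. Each $\Phi_c$ contracts $\{|x|\le3a\}$ into itself, so these maps converge uniformly on a fixed neighborhood of $\theta_0$. Their limit is the required $s_y$.

By Brouwer's theorem again, the image of the second map contains $(Y/2)^{2n+1}$. Substituting suitable signals $s_y$ for the further inputs of $\Psi$ thus gives all mixers with matrix entries in $[-2,2]$. Composition with iterates of $\varphi_{2I,0}$ gives the rest. ∎

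From now on the labels are $(R,\delta)$-rich. In particular, Lemma A.2 applies at $\theta_0$.

### A.3 Computation with varying weights

**Lemma A.4** *Every real $n\times W$ matrix equals $Df(\theta_0)$ for some signal $f$ with $f(\theta_0)=0$.*

*Proof.* We first show that the matrices $Df(\theta_0)-D\tilde f(\theta_0)$, over pairs of signals vanishing at $\theta_0$, have trivial common kernel. Let $(\dot A,\dot B)$ be a real vector in that kernel. A dot denotes differentiation at $\theta_0$ in this direction.

Suppose $f(\theta_0)=\tilde f(\theta_0)=x$. Choose $u$ and $y\in Y$ with $A_1x+A_2y+Bu=0$. The signal $\sigma(A_1f+A_2s_y+Bu)$ and its analogue for $\tilde f$ vanish at $\theta_0$. Their dotted derivatives therefore agree, and since $A_1$ is invertible, so do those of $f$ and $\tilde f$.

Thus $\dot f=\xi(f(\theta_0))$ for a single function $\xi$. It is bounded on $Y$ by Lemma A.3(1) and Cauchy's estimates. Define $\zeta$ by

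$$\xi(\sigma(z))=\operatorname{diag}(\sigma'(z))\,\zeta(z). \tag{7}$$

Differentiating a node with children $s_{y_1},\dots,s_{y_o}$ gives

$$\zeta\Big(\sum_kA_ky_k+Bu\Big)=\sum_k\big(\dot A_ky_k+A_k\xi(y_k)\big)+\dot Bu. \tag{8}$$

Let $O_u=Bu+\sum_kA_kY^\circ$. For $z\in O_u$ and small $v,v'$, absorb $v$ into $y_1$ and $v'$ into $y_2$. Then (8) gives

$$\zeta(z+v+v')-\zeta(z+v)-\zeta(z+v')+\zeta(z)=0.$$

Bounded local solutions of Cauchy's functional equation are linear, so $\zeta$ is locally affine on $O_u$. The sets $O_u$ that meet $[-R,R]^n$ cover that cube, and their union $O$ is connected. Hence $\zeta$ is affine on $O$.

Choose $u_0$ with $|Bu_0|\le\delta$. Varying $y_1$ in (8) with $u=u_0$ shows that $\xi$ is affine on $Y^\circ$. The identity (7) between these two affine maps holds near $0$, and so on all of $\mathbb R^n$ by analyticity. As $z_i\to\pm\infty$, the $i$-th coordinate of its right side tends to $0$. The $i$-th coordinate of the affine map $\xi$ therefore vanishes on two opposite faces of $[-1,1]^n$, and is zero. Thus $\xi=0$ on $Y^\circ$ and $\zeta=0$ on $O$.

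Now (8) gives $\dot A=0$ and $\dot Bu_0=0$. For any label $u$, consider a node labeled $u_0$ whose only child is a leaf labeled $u$, at pointer $1$. Its net input lies in $O$, so $A_1\operatorname{diag}(\sigma'(Bu))\dot Bu=0$. Since the labels span $\mathbb R^m$, we get $\dot B=0$.

We can therefore choose finitely many pairs $f_j,\tilde f_j$, vanishing at $\theta_0$, such that the rows of the matrices $Df_j-D\tilde f_j$ span $\mathbb R^W$. For arbitrary $M_j$, form

$$\varphi_{I,-I}\big(\varphi_{M_j,0}(f_j,f_j),\ \varphi_{M_j,0}(\tilde f_j,\tilde f_j)\big),$$

and combine these signals successively with $\varphi_{I,I}$. The explicit $\theta$-derivative of each $\varphi_{M_j,0}$ cancels. The resulting derivative is $\sum_jM_j(Df_j-D\tilde f_j)$ plus a matrix independent of the $M_j$, so it takes every value. ∎

Put $h_\theta(x)=\varphi_{2I,0}(\theta,x,x)$, and take $P_\theta,\Lambda_\theta$ from (5). We rescale the weights by $\theta=\theta_0+2^{-N}w$, as in Tan Lei's comparison of parameter space with dynamical space [18].

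**Lemma A.5** *There is $b>0$ such that the following holds for all large $N$. Let $\mathcal B$ be the set of holomorphic maps $F:\{|w|<1\}\to\mathbb C^n$ that are real on real points and satisfy $|F|\le b$. Every $F\in\mathcal B$ is attainable on $\Delta=\{|w|<1/(32W)\}$.*

*Proof.* **Reading the weights.** Fix a small $\kappa>0$. Lemma A.4 gives signals $f_1,\dots,f_W$ with

$$P_\theta^{-1}(f_j(\theta))=\kappa(\theta-\theta_0)_je_1+O(|\theta-\theta_0|^2).$$

For $|w|\le1$ we have $2^{-N}\Lambda_\theta^N=(I+O(2^{-N}))^N\to I$. By (5), the maps $h_\theta^N(f_j(\theta))$ are attainable on $|w|<1$ for large $N$, and they converge uniformly to $P_{\theta_0}(\kappa w_je_1)$.

Let $\pi(z)$ be the first coordinate of $P_{\theta_0}^{-1}(z)/\kappa$, and take $r$ from Lemma A.2 at $\theta_0$. For small $\kappa$, the limits above have norm at most $2\kappa$, we have $3\kappa<r$, and $|\pi|\le4$ on $|z|\le3\kappa$. Put $b=r/(131W)$.

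Let $c$ range over a finite $(b/16)$-net of $[-b,b]^n$. By Lemma A.2 and Taylor approximation, some template approximates

$$c+x_0/4+8\sum_{j=1}^W\pi(z_j)x_j$$

at $\theta_0$, within $b/32$ on $|z|\le3\kappa$, $|x|\le4b$. Fix these templates and substitute $z_j=h_\theta^N(f_j(\theta))$. For large $N$ we obtain attainable maps

$$H_c(w,x)=c+x_0/4+8\sum_jw_jx_j+\eta_c(w,x),\qquad|\eta_c|\le b/16, \tag{9}$$

on $|w|<1$, $|x|<4b$. By Cauchy's estimate, $\eta_c$ is $(1/16)$-Lipschitz in $x$ on $|x|\le3b$.

**Covering.** We claim that every $F\in\mathcal B$ equals $H_c(w,F_0,\dots,F_W)$ for some $c$ and some $F_0,\dots,F_W\in\mathcal B$.

Every bounded holomorphic $V$ on the unit polydisc has the decomposition $V=V(0)+\sum_jw_jV_j$, where

$$V_j=\frac{V(w_1,\dots,w_j,0,\dots,0)-V(w_1,\dots,w_{j-1},0,\dots,0)}{w_j}.$$

Schwarz's lemma gives $\sup|V_j|\le2\sup|V|$, and adding a constant to $V$ does not change $V_j$.

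Choose $c$ within $b/16$ of $F(0)$. Given a tuple $(F_0,\dots,F_W)\in\mathcal B^{W+1}$, put $V=F-c-\eta_c(w,F_0,\dots,F_W)$ and form the new tuple

$$(4V(0),\ V_1/8,\ \dots,\ V_W/8).$$

Its entries have norm at most $b/2$. The operation is a contraction of $\mathcal B^{W+1}$ with constant $1/4$. Its fixed point proves the claim, by (9).

**Convergence.** For $w\in\Delta$, the map $H_c$ sends $\{|x|\le3b\}$ into the ball of radius $3b$. Its Lipschitz constant in $x$ is at most $\frac14+\frac14+\frac1{16}<\frac34$.

Consider the maps attainable on $\Delta$ and bounded by $3b$. For large $N$ this class contains $s_0$. Let $d\le4b$ be the supremum, over $F\in\mathcal B$, of the uniform distance on $\Delta$ from $F$ to the class. The covering property gives $d\le3d/4$, so $d=0$. ∎

**Proof of Theorem 4.2.** Fix $N$ large enough for Lemma A.5, and so that $|P_\theta(0)|\le b/2$ on $|w|<1$. Choose a cube $Q$ centered at $0$ on which $|P_\theta^{-1}|\le r_0/2$ for these $\theta$, increasing $N$ if necessary. Let $K$ be any closed real ball about $\theta_0$ contained in $\Delta$.

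Given a smooth $F:K\to Q$, choose a real polynomial $p$ close in $\mathcal C^\nu(K)$ to $\theta\mapsto P_\theta^{-1}(F(\theta))$. Then $P_\theta(p(\theta))$ is close to $F$ in $\mathcal C^\nu(K)$.

The polynomial $p$ is bounded on $|w|<1$, so $P_\theta(\Lambda_\theta^{-i}p(\theta))$ belongs to $\mathcal B$ for large $i$. It is therefore attainable on $\Delta$. Applying $h_\theta^i$ and using (5), we find that $P_\theta(p(\theta))$ is attainable on $\Delta\cap\{|p|<r_0\}$. This is a complex neighborhood of $K$, so Cauchy's estimates give approximation by graphs in $\mathcal C^\nu(K)$. ∎

### A.4 From states to error surfaces

**Proof of Corollary 4.1.** Put $p_l=d_lx_{G_l}$ and $\ell(t)=(1-\tanh t)^2$, so that $E=\sum_l\ell(C'p_l)$. With $\tau=\tanh t$,

$$\ell''(t)=2(1-\tau^2)(1-\tau)(1+3\tau),$$

which is positive whenever $\ell(t)<16/9$.

Let $\mathcal O$ be the open set of tuples $(p_0,\dots,p_n)$ whose convex hull has $0$ in its interior and for which $\inf_CE<16/9$. For such a tuple, the set $\{C:\ell(C'p_l)\le16/9\text{ for all }l\}$ is compact and convex, and $E$ has positive definite Hessian in its interior. The minimizer is therefore unique and nondegenerate, and the minimum is smooth on $\mathcal O$.

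For a small $\beta>0$ and $0<f\le1$, consider the tuple

$$p_0=-\frac{\beta f}{n}\mathbf 1,\qquad p_l=\beta e_l\quad(1\le l\le n), \tag{10}$$

and let $e(f)=\inf_CE$. If $t=\beta C$ has mean coordinate $\bar t$, then

$$E=\sum_{l=1}^n\ell(t_l)+\ell(-f\bar t)\ge\ell(\bar t)+\ell(-f\bar t).$$

The function $\ell$ decreases and satisfies $\ell(t)+\ell(-t)\ge2$. Hence $E\ge2$ if $\bar t\le0$ or $f=1$. If $\bar t>0$, then $E>1$ and $\partial E/\partial f>0$. Taking $t_l=f^{-1/2}$ shows that $e(f)\to1$ as $f\to0$.

It follows that $\{f:e(f)<16/9\}$ is an interval $(0,f_*)$ on which $e'>0$. The minimizers stay bounded as $f\uparrow f_*$, and $e(f_*)\ge16/9$, so $e(f)\to16/9$. Thus $e$ is a diffeomorphism from $(0,f_*)$ onto $(1,16/9)$.

Substitute $f=e^{-1}(g(\theta))$ in (10), and approximate the maps $d_lp_l$ by Theorem 4.2. ∎

**Proof of Corollary 4.2.** Take $d_0=1$ and all other targets $-1$. The negative graphs approximate constants, so Theorem 4.2 supplies them over the alphabet without $\star$. After an arbitrarily small perturbation, $g$ depends on the column of $B$ belonging to $\star$. Any sufficiently good $G_0$ must then contain $\star$.

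We also check that every discriminant set has $\inf E=0$. Take $A_k=I$, give $\star$ the column $\mathbf 1$, and give all other letters the column $-\varepsilon\mathbf 1$. Graphs without $\star$ have negative states. Graphs with $\star$ have positive states when $\varepsilon=0$, and hence for small $\varepsilon>0$. Now take $C=\lambda\mathbf 1$ and let $\lambda\to\infty$. ∎

### A.5 Small graphs

We encode truth assignments by an iterated folding map. Related devices appear in [5, 16, 19].

Fix a small $\beta>0$ with $X=[-2\beta,2\beta]^n\subset Q$. Call a state in $X$ *high* if its first coordinate is at least $0.9\beta$, and *low* if it is at most $-0.9\beta$.

**Lemma A.6** *Let $K$ be a sufficiently small ball about $\theta_0$, and let $I$ be a nondegenerate segment in its interior. From a CNF formula in $t$ variables one can construct, in polynomial time, a graph $G$ of size linear in $t$ and the length of the formula, over a fixed finite set of labels, with $x_G(K)\subset X$. There are disjoint open sets $\Omega_\alpha\subset K$, one for each satisfying assignment $\alpha$, such that $x_G$ is high somewhere in each $\Omega_\alpha\cap I$ and low on $K\setminus\bigcup_\alpha\Omega_\alpha$.*

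*Proof.* Take two disjoint closed subsets of $X^q$. By Lemma A.2 and Weierstrass approximation, some template maps $X^q$ into $X$, is high on the first set and is low on the second, for all $\theta$ near $\theta_0$. Fix the following five templates, where $z$ is the first coordinate of the input.

| Template | High if | Low if |
|---|---|---|
| AND | both inputs are high | either input is low |
| OR | either input is high | both inputs are low |
| $T_+$ | $z\ge0.2\beta$ | $z\le0$ |
| $T_-$ | $z\le-0.2\beta$ | $z\ge0$ |
| FOLD | $z=\pm0.8\beta$ | $z=\pm0.2\beta$ |

Let $K$ be small enough for these templates and for Theorem 4.2. That theorem gives two fixed graphs with states $f_1,\chi:K\to X$, where $f_1$ is low at one end of $I$ and high at the other, and $\chi$ is high on $I$ and low on $\partial K$.

Put $f_{j+1}=\mathrm{FOLD}(f_j)$, and let $z_j$ be the first coordinate of $f_j$. If $f_j$ is both low and high on a segment, there are subsegments on which $z_j$ has range $[0.2\beta,0.8\beta]$ and $[-0.8\beta,-0.2\beta]$, respectively. On each of them, $f_{j+1}$ is again both low and high. By induction, every $\alpha\in\{\pm1\}^t$ has a point $\theta_\alpha\in I$ at which $\alpha_jz_j\ge0.2\beta$ for all $j\le t$. Define

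$$\Omega_\alpha=\{\theta\in K^\circ:\alpha_jz_j(\theta)>0\text{ for all }j\le t\}.$$

Represent the two literals of variable $j$ by $T_\pm(f_j)$. Let $G$ compute the conjunction of the formula, of $\chi$, and of the clauses $\mathrm{OR}(T_+(f_j),T_-(f_j))$. Sharing subgraphs makes its size linear.

If $\alpha$ satisfies the formula, $x_G(\theta_\alpha)$ is high. The output is low on $\partial K$ and wherever some $z_j=0$. It is also low on $\Omega_\alpha$ if $\alpha$ falsifies a clause, because all literals of that clause are low there. ∎

**Proof of Theorem 4.3.** Let $\Sigma$ be the segment traced by $p_0$ in (10) as $e(f)$ runs over $[6/5,8/5]$. Choose a continuous map $X\to\Sigma$ that sends high states to the end with $e=6/5$ and low states to the other end. Before fixing $K$, approximate this map closely by a template.

Apply the template to the graph of Lemma A.6 for the empty formula in $t$ variables. The result is the positive graph. For the negative graphs, take fixed graphs without $\star$ that closely approximate $-\beta e_l$. The total size is $O(t)$. With sufficiently accurate approximations, chosen independently of $t$, all tuples lie in $\mathcal O$ and

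$$E^*>1\text{ on }K,\qquad E^*(\theta_\alpha)<5/4,\qquad E^*>3/2\text{ on }K\setminus\textstyle\bigcup_\alpha\Omega_\alpha.$$

The last set contains every $\partial\Omega_\alpha$. So $E^*$ attains its minimum over $\overline{\Omega_\alpha}$ inside $\Omega_\alpha$. Together with the optimal $C$, this point is a local minimum of $E$. Any path as in the statement must cross $\partial\Omega_\alpha$.

Finally, moving from $\theta_\alpha$ to $\partial K$ along the column of $\star$ changes $E^*$. The positive graph therefore contains $\star$, and the training set is discriminant. ∎

**Proof of Theorem 4.4.** Take rational labels and $\theta_0=(a_1,a_2,b,b_0)=(1,-1,1,0)$. Theorem 4.2 applies. Fix $K$ as in Lemma A.6. Changing the signs of $b,b_0,C$ leaves every output unchanged, so any weights that classify all examples correctly may be taken to have $C>0$.

Enumerate the graphs with at most two nodes and $x_G(\theta_0)\ne0$, and give each the target $\operatorname{sign}x_G(\theta_0)$. We claim that classifying some finite initial list correctly forces $\theta\in K$.

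Otherwise there is a sequence of weights outside $K$ that eventually classifies each of these graphs correctly. Along this sequence, the one-node graphs give $b>0$ and $b_0/b\to0$. The two-node graphs, as the label of the supersource varies, give

$$\frac{a_k}{b}\tanh(bv+b_0)\to(-1)^{k-1}\tanh v\qquad(k=1,2;\ v=1,2).$$

Divide the relation for $v=2$ by that for $v=1$. Every limit point $b_*\in[0,\infty]$ of $b$ then satisfies

$$\frac{2}{1+\tanh^2b_*}=\frac{2}{1+\tanh^21}.$$

Hence $b\to1$, and then $\theta\to\theta_0$, a contradiction.

Fix such a list. It is classified correctly near $\theta_0$, so we can choose $I$ within the region where this holds. Given a CNF formula, add the graph of Lemma A.6 as a positive example.

If the formula is satisfiable, some point of $I$ classifies everything correctly, and $E\to0$ as $C\to\infty$. If it is not, the added graph has negative state throughout $K$. Every choice of weights then leaves an example with $d_ly_l\le0$, so $E\ge1$. ∎
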